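# Heavy tails of the score in confined Langevin diffusion models with corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confined Langevin diffusion models keep their samples in a constraint set by reflecting the velocity at its boundary, and they are trained by learning the velocity score. We ask how many moments this score has when the set is convex but not smooth. On a polytope there is a dichotomy. If the data density extends to a function invariant under all reflections in the facets, the score has Gaussian tails. Otherwise, throughout an initial time interval, its tail is exactly of order $\lambda^{-5}$ and the Fisher information in position is infinite. On a regular simplex of dimension at least three, this happens for every bounded non-uniform density. On an arbitrary convex body we prove that all moments of order below four are finite, with constants independent of the curvature. We also construct a convex body for which every moment of order above four is infinite.

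## 1 Introduction

A score-based generative model corrupts data with a diffusion and then reverses it, using a network fitted to the logarithmic gradient of the noised density [1]. When the data must lie in a set $G$, one can use a reflected diffusion [2, 3]. Nordenhög and Sharma [4] proposed kinetic Langevin dynamics with specular reflection instead, building on the unconstrained model of [5] and the integrators of [6]. Its position paths are piecewise $C^1$, and its loss function has no boundary term.

The analysis in [4] assumes a smooth boundary, and the experiments use boxes and a disc. Constraints in applications are often linear inequalities, which produce general polytopes. This raises the question of what corners do to the function that the network has to learn.

The confined process was constructed in smooth domains in [7] and in polytopes in [8]. Its rate of convergence in convex domains is studied in [9]. Boundary regularity of its density was developed in [10, 11], and Ros-Oton and Weidner [12] obtained the optimal kinetic regularity $C^{4,1}$. These regularity results require a regular boundary. For a general convex set, the only earlier bound on the score that we know of is the time-integrated second moment given by entropy dissipation.

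Two other results are close in spirit. Lange [13] proved that a polytope has a continuous billiard flow exactly when it is an *alcove*, the fundamental domain of a discrete reflection group. Kim [14] showed that grazing collisions with a non-convex wall create discontinuities for the Boltzmann equation. In our setting the noise smooths every discontinuity at once, and the problem is to measure what remains of it.

**Notation.** The set $G\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex. Its outward unit normal is $n$, and $\sigma$ is the surface measure on $\partial G$. A *ridge* of a polytope is a face of dimension $d-2$. We write $\mu$ for the product of the uniform law on $G$ with $\mathcal N(0,I)$, and also for its density. States are written $z=(x,v)$. Positive constants $c,C$ may change from line to line.

**Our contributions.** We determine the order of the tails of the score, of its velocity derivative, of the position gradient and of the loss integrand on **every convex polytope** (Propositions 3.1–3.2). We characterize the densities that escape these heavy tails. Boxes are among the exceptional polytopes on which all densities escape them (Proposition 3.3).

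We then show that the critical moment over **all convex bodies** is four (Propositions 4.1–4.2). Polytopes are therefore not the worst case.

We treat the force-free model, $b\equiv0$ in [4]. The upper bounds hold at every positive time, while the lower bounds are proved on an initial time interval. We report no experiments.

## 2 Confined Langevin diffusion on convex sets and its score

Subsection 2.1 sets up the dynamics without smoothness of $\partial G$. Subsection 2.2 introduces the quantities to be estimated, and Subsection 2.3 compares them with the reflected model. All proofs are in Appendix A.

### 2.1 Confined kinetic Langevin diffusion

A constant friction can be scaled to one by dilating time and $G$. We therefore consider $Z_t=(X_t,V_t)$ with

$$X_t=X_0+\int_0^tV_s\,ds,\qquad V_t=V_0-\int_0^tV_s\,ds+\sqrt2\,W_t-2\sum_{0<s\le t}\big(n(X_s)\cdot V_{s-}\big)\,n(X_s)\,I_{\partial G}(X_s).$$

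The position $X_0$ has density $\varphi/|G|$ with $0\le\varphi\le M$, and $V_0\sim\mathcal N(0,I)$ is independent of it. Let $\rho_t$ be the density of $Z_t$.

**Proposition 2.1.** From every initial state in $G\times\mathbb R^d$, there are almost surely finitely many collisions in each bounded time interval. Each is transversal and occurs at a point with a unique normal. Moreover,

$$\rho_t(x,v)=u_t(x,-v)\,\mu(x,v),\qquad\text{where } u_t(z):=\mathbb E_z\varphi(X_t).\tag{2.1}$$

By hypoellipticity, $u_t$ is smooth in $G\times\mathbb R^d$ for $t>0$.

### 2.2 Score and loss function

We study the random variables

$$S_t=\nabla_v\ln\rho_t(Z_t),\quad H_t=\nabla_v^2\ln\rho_t(Z_t),\quad F_t=\nabla_x\ln\rho_t(Z_t),\quad J_t=|S_t|^2+2\operatorname{tr}H_t .$$

The score $S_t$ drives the reverse dynamics. The variable $J_t$ is the integrand $|s_\theta|^2+2\operatorname{div}_vs_\theta$ of the loss in [4, Proposition 4.1], evaluated when the network $s_\theta$ equals the true score.

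### 2.3 Comparison with reflected diffusion

Let $p_t$ be the density of reflected Brownian motion relative to the uniform law, with $p_0=\varphi$. On convex domains, Hamilton's estimate gives $t|\nabla\ln p_t|^2\le\ln(M/p_t)$ [15, 16]. The reflected score therefore exceeds $\lambda$ with probability at most $Me^{-t\lambda^2}$. Table 1 contrasts this with our results.

*Table 1: Supremum of the orders of the finite moments of the score, for small $t>0$.*

| Constraint set | Confined Langevin | Reflected diffusion |
|---|---|---|
| Box or other alcove | $\infty$ | $\infty$ |
| Any other polytope | $5$, unless $\varphi$ is unfoldable (Section 3) | $\infty$ |
| General convex body | at least $4$, and $4$ is attained | $\infty$ |

## 3 The score on polytopes

In this section $G$ is a convex polytope.

**Proposition 3.1.** For $t>0$ and $\lambda\ge1$,

$$\mathbb P(|S_t|>\lambda)+\mathbb P(|H_t|>\lambda^2)+\mathbb P(|J_t|>\lambda^2)+\mathbb P(|F_t|>\lambda^3)\le CM\lambda^{-5},\tag{3.1}$$

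where $C$ depends only on $G$ and on a lower bound for $t$.

Let $\Gamma$ be the countable group generated by the reflections in the hyperplanes of the facets. Call $\varphi$ *unfoldable* if it agrees a.e. on $G$ with a bounded measurable $g:\mathbb R^d\to\mathbb R$ such that $g\circ R=g$ a.e. for every $R\in\Gamma$.

**Proposition 3.2.**

(i) If $\varphi$ is unfoldable, then for every $t>0$ the function $\ln(\rho_t/\mu)$ and all its derivatives in $(x,v)$ are bounded.

(ii) If $\varphi$ is not unfoldable, there is $t_0>0$ with the following property. For every $t\in(0,t_0)$ there is $c>0$ such that each of the four probabilities in (3.1) is at least $c\lambda^{-5}$ for all $\lambda\ge1$.

The exponent has a simple origin. A ridge splits a beam of particles in two. At time $r^2$ after the splitting, the noise has blurred the cut over a width $r^3$ in position and $r$ in velocity. The score is thus of size $1/r$ on a set of measure $r^2\cdot r^3$.

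The next proposition shows that case (ii) is the usual one.

**Proposition 3.3.** Every density is unfoldable if and only if all dihedral angles of $G$ have the form $\pi/j$ with $j\in\mathbb N$. Only the uniform density is unfoldable if $G$ is a regular simplex with $d\ge3$, or a polygon with an angle outside $\pi\mathbb Q$.

**Effect on training.** In case (ii), for $t<t_0$, the two-sided bounds have three immediate consequences. They hold even for $\varphi\in C_c^\infty(G)$.

- We have $\mathbb E|J_t|^p<\infty$ exactly when $p<5/2$. At the true score, the Monte Carlo estimator of the loss has finite variance and infinite third absolute moment.
- The least mean square error of a score model bounded by $\lambda$ is $\mathbb E(|S_t|-\lambda)_+^2$, which is of exact order $\lambda^{-3}$.
- We have $\mathbb E|F_t|^p<\infty$ exactly when $p<5/3$. The Fisher information in position is therefore infinite, and so are the Fisher-type functionals of hypocoercivity [17].

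## 4 The score on general convex bodies

The constant in (3.1) depends on the ridges. The following estimate needs only an inscribed ball.

**Proposition 4.1.** Let $G$ be convex and contain a ball of radius $r_0$. For $t>0$ and $\lambda\ge2$,

$$\mathbb P(|S_t|>\lambda)\le CM\lambda^{-4}(\ln\lambda)^{32},$$

where $C$ depends only on $d$, $r_0$ and a lower bound for $t$. In particular, $\mathbb E|S_t|^p<\infty$ for $p<4$.

**Proposition 4.2.** For every $d\ge2$ there are a bounded convex $G\subset\mathbb R^d$, a positive affine density and $t_0>0$ such that $\mathbb E|S_t|^p=\infty$ for all $p>4$ and all $t\in(0,t_0)$.

The example uses chains of rounded corners. Between consecutive corners, a faceted elliptic mirror refocuses the beam, so the sensitivities of the corners multiply.

## Appendix A Technical results

Unfolding, the invariance of the flux measure and the variational description of orbits are classical tools from billiards [18]. We often use the following consequence of convexity.

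**(C)** Suppose $y\in\bar G$, and $y+s_0\bar v\in G$ for all $\bar v$ in a convex set $\mathcal V$. Then a path from $y$ with velocities in $\mathcal V$ stays in $G$ during $(0,s_0]$.

### A.1 Construction and interior estimates

**Proof of Proposition 2.1.** First omit the friction and fix the path of $W$. Stop the trajectory at a tangential collision, at a point without a unique normal, or when collisions accumulate.

Between collisions the flow is affine with determinant one. Consider the map that sends a boundary event $(\tau,y,v)$ to the state, at a fixed time, of the free trajectory through it. Its Jacobian is $|v\cdot n(y)|$, and reflection preserves the flux measure $|v\cdot n|\,d\tau\,d\sigma\,dv$. Insert rational times between consecutive collisions and apply the area formula. This shows that the flow preserves Lebesgue measure, and that the $k$th collision is distributed according to a restriction of the flux measure. These restrictions are disjoint for different $k$, because trajectories can be retraced.

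Tangential and non-smooth collisions have flux zero, so they are reached only from a null set. Collisions with bounded time and speed have finite total flux, so almost every trajectory has finitely many of them. When $W$ is Brownian, $|V|/\sqrt2$ is a Bessel process and stays bounded on bounded intervals. Hence almost no trajectory is stopped.

The reversed path $(X_{t-s},-V_{t-s})$ solves the same equation driven by $W_t-W_{t-s}$. The frictionless path measure with Lebesgue initial distribution is therefore invariant under reversal.

By Itô's formula for $|V|^2$, the Girsanov density that restores the friction is

$$\exp\Big(\tfrac14|V_0|^2-\tfrac14|V_t|^2+\tfrac d2\,t-\tfrac14\int_0^t|V_s|^2ds\Big).$$

It is bounded for fixed $V_0$, and its product with $\mu(Z_0)$ is invariant under reversal. This proves (2.1). Finally, from any interior state the law at time $\varepsilon$ is absolutely continuous on the event of no collision. Letting $\varepsilon\to0$ covers every initial state. ∎

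By (2.1), $(X_t,-V_t)$ has law $u_t\mu\le M\mu$. Put $D_1=\nabla_v$, $D_2=\nabla_v^2$ and $D_3=\nabla_x$. Up to sign, $S_t+V_t$, $H_t+I$ and $F_t$ are the values of $D_1\ln u_t$, $D_2\ln u_t$ and $D_3\ln u_t$ at $(X_t,-V_t)$. Since $V_t$ has Gaussian tails, it suffices to study these derivatives under $u_t\mu$.

The process without walls is $\Phi_sz+N_s$, where $\Phi_s(x,v)=(x+(1-e^{-s})v,\,e^{-s}v)$. The centred Gaussian process $N=(N^x,N^v)$ does not depend on $z$, and

$$\mathbb P\Big(\sup_{s'\le s}|N^v_{s'}|>L\sqrt s\Big)\le Ce^{-cL^2}\qquad(s\le1).\tag{A.1}$$

Let $P_h$ be its semigroup. Differentiating the Gaussian kernel expresses $h^{k/2}D_kP_hg$ as the expectation of $g$ times a weight bounded by $C(1+|\xi|^2)$, with $\xi$ standard Gaussian. Splitting at $|\xi|^2=C\ell$ gives

$$h^{k/2}|D_kP_hg|\le C\big(\ell P_hg+Me^{-\ell}\big)\qquad(0\le g\le M,\ h\le1,\ \ell\ge1).\tag{A.2}$$

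Call a locally bounded function $U(s,z)$ *harmonic* on an open set if it has the mean value property for the free process stopped in compact subsets. It then solves $(\partial_s+v\cdot\nabla_x-v\cdot\nabla_v+\Delta_v)U=0$ and is smooth [19]. An example is $u_{t-s}(z)$ for $x\in G$. Set

$$Q_r(z)=\{(s,\Phi_sz+(\xi,w)):0\le s\le r^2,\ |\xi|\le r^3,\ |w|\le r\}.$$

**Lemma A.1.** Let $r\le1$ and let $U$ be harmonic near $Q_r(z)$.

(a) For $i+j\ge1$, $\;r^{3i+j}|\nabla_x^i\nabla_v^jU(0,z)|\le C_{ij}\operatorname{osc}_{Q_r(z)}U$.

(b) If $0\le U\le M$, $U(0,z)>0$ and $\ell=1+\ln(M/U(0,z))$, then $r^k|D_kU(0,z)|\le C\ell^3U(0,z)$ for $k=1,2,3$.

*Proof.* Part (a) is the standard interior estimate for Kolmogorov's equation. After subtracting a constant, a cutoff and Itô's formula represent $U$ near $(0,z)$ as an integral of $U$ over $Q_r\setminus Q_{r/2}$. The weights involve the Gaussian kernel and its velocity gradient, whose derivatives obey scale-invariant bounds there.

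For (b), let $r'=r/(A\sqrt\ell)$ with $A$ large, and put

$$\tilde U(s,\cdot)=P_{2r'^2-s}\big[(UI_{Q_r(z)})(2r'^2,\cdot)\big].$$

By (A.1), the process started in $Q_{r'}(z)$ leaves $Q_r(z)$ before time $2r'^2$ with probability at most $e^{-\ell}$. Thus $|U-\tilde U|\le Me^{-\ell}\le U(0,z)$ on $Q_{r'}(z)$. Apply (a) to $U-\tilde U$ and (A.2) to $\tilde U$. This gives $|D_kU(0,z)|\le C\ell r'^{-k}U(0,z)$. ∎

### A.2 Proofs for polytopes

**Proof of Proposition 3.1.** Let $\Sigma$ be the union of the closed ridges. Gluing two copies of $\bar G\setminus\Sigma$ along the facets gives a flat manifold $\hat G$, whose geodesics project to billiard orbits. By the orthogonal invariance of $W$, the Langevin process on $\hat G$ projects to the confined process. Hence $u_{t-s}$ is harmonic when pulled back by any local isometry from an open subset of $\mathbb R^d$ to $\hat G$.

Let $r\le\min(1,\sqrt{t/2})$. Call $z$ *$r$-good* if its billiard orbit stays more than $2r^3$ away from $\Sigma$ during $[0,r^2]$. The exponential maps along this orbit then patch to a local isometry on the $2r^3$-neighbourhood of the segment $[x,x+r^2v]$. This neighbourhood contains all positions in $Q_r(z)$. Lemma A.1(b) gives

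$$|D_k\ln u_t(z)|\le Cr^{-k}\ell^6,\qquad \ell=1+\ln(M/u_t(z)).$$

An orbit that is not $r$-good spends time at least $r^3/(1+|v|)$ within $3r^3$ of $\Sigma$ during $[0,2r^2]$. That neighbourhood of $\Sigma$ has volume at most $Cr^6$. The billiard flow preserves $\mu$ and $|v|$, so

$$\mu(\text{not }r\text{-good})\le Cr^{-3}\,r^2\,r^6=Cr^5 .$$

On the set $\{j\le\ell<j+1\}$ we have $u_t\le Me^{1-j}$. On this set take $r=Cj^6/\lambda$. If $r$ exceeds the permitted range, the bound $Cr^5$ on the measure is trivial. Summing,

$$\int u_t\,I(|D_k\ln u_t|>\lambda^k)\,d\mu\le CM\lambda^{-5}\sum_{j\ge1}j^{30}e^{-j}.$$

The bound for $J_t$ follows from those for $S_t$ and $H_t$. ∎

**Proof of Proposition 3.2(i).** Unfolding the trajectory gives $X_t=R(X_t^0)$, where $X^0$ is a free process and $R\in\Gamma$ is random. In particular, $\Gamma\bar G$ has full measure in $\mathbb R^d$, and

$$u_t(x,v)=\bar g\big(x+(1-e^{-t})v\big),$$

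where $\bar g$ is the convolution of $g$ with an isotropic Gaussian. The function $\bar g$ is smooth, positive and $\Gamma$-invariant. Hence $\ln\bar g$ and its derivatives are bounded by their maxima on $\bar G$. ∎

**Proof of Proposition 3.2(ii).**

*Step 1: boundary values.* Call $v$ *inward* at $y\in\partial G$ if $y+\varepsilon v\in G$ for some $\varepsilon>0$. By (C) and (A.1), a process started near such a pair $(y,v)$ collides before time $2h$ with probability at most $Ce^{-c/h}$. So, near $(t,y,v)$, the function $(t',z)\mapsto u_{t'}(z)$ is within $CMe^{-c/h}$ of the continuous function $P_{h+t'-t}(u_{t-h}I_G)(z)$. Letting $h\to0$ shows that $u$ extends continuously to inward boundary states.

Let $y$ be in the relative interior of a ridge with dihedral angle $\alpha$. Use polar coordinates in the normal plane, so that $G$ is locally $\{0<\theta<\alpha\}$. Near $y$, the confined process is obtained from the free one by replacing its continuous polar angle $\theta$ with $\operatorname{dist}(\theta,2\alpha\mathbb Z)$.

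Let $-v$ be inward at $y$. Write $v^\perp$ for the component of $v$ in the normal plane, and $\theta_0$ for the polar angle of $-v^\perp$. Define $v^\pm$ to have the same length and ridge component as $v$, and polar angle $\operatorname{dist}(\theta_0\pm\pi,2\alpha\mathbb Z)$. These are the outgoing velocities of rays that just miss the ridge on either side.

Call $(y,v)$ *admissible* if both $v^\pm$ are inward. Say that there is a *jump at time $t$* if $u_t(y,v^+)\ne u_t(y,v^-)$ for some admissible pair.

*Step 2: a jump gives the lower bounds.* Write $u^\pm=u_t(y,v^\pm)$. Let $\mathbf e$ be the unit vector in the normal plane that is orthogonal to $v$ and points to the side leading to $v^+$. For $\tau\in[1,2]$, put

$$U_r(\xi,w)=u_t(y-r^2\tau v+r^3\xi,\ v+rw).$$

At time $r^2s$, $s\le2\tau$, the free position started from this state is

$$y+r^2(s-\tau)v+r^3\Big(\xi+sw+\sqrt2\int_0^sB_{s'}\,ds'+o(1)\Big),$$

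where $B$ is a Brownian motion and the error tends to zero uniformly in probability. With probability tending to one, the sign of $\mathbf e\cdot(\xi+\tau w+\sqrt2\int_0^\tau B)$ decides on which side the ridge is passed. The confined state at time $2\tau r^2$ is then $(y,v^\pm)+o(1)$. The Markov property and Step 1 give

$$U_r(\xi,w)\to\Psi\big(\mathbf e\cdot(\xi+\tau w)\big),\qquad \Psi(\eta)=u^-+(u^+-u^-)\,\mathsf N\Big(\eta\big/\sqrt{2\tau^3/3}\Big),$$

where $\mathsf N$ is the standard normal distribution function.

The starting points are at distance of order $r^2$ from $\partial G$. Lemma A.1(a), with radius $cr$, bounds all derivatives of $U_r$ locally uniformly. So the derivatives converge as well.

Let $z_r=(y-r^2\tau v+r^3\eta\mathbf e,\,v)$. When $(X_t,-V_t)=z_r$, the quantities $r|S_t|$, $r^2|H_t|$, $r^2|J_t|$ and $r^3|F_t|$ converge respectively to

$$\tau|(\ln\Psi)'|,\qquad\tau^2|(\ln\Psi)''|,\qquad4\tau^2|(\sqrt\Psi)''|/\sqrt\Psi,\qquad|(\ln\Psi)'|,$$

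evaluated at $\eta$. The function $\Psi$ is positive, analytic, bounded and non-constant. Hence neither $\ln\Psi$ nor $\sqrt\Psi$ is affine, and the four limits are non-zero for almost every $\eta$.

By continuity, the jump persists for $(y,v)$ in a relatively open set. The map $(y,v,\tau,\eta)\mapsto z_r$, with $\eta\in[0,1]$, is injective and has Jacobian $r^5|v^\perp|$. Also $u_t(z_r)\to\Psi(\eta)>0$. For small $c$, Fatou's lemma gives

$$\liminf_{r\to0}r^{-5}\,\mathbb P(|S_t|>c/r)>0,$$

and likewise for the other three variables. These are the required bounds at time $t$.

*Step 3: absence of jumps forces unfoldability.* It remains to show that $\varphi$ is unfoldable if there is no jump along some sequence $t_j\to0$.

Let $\mathcal E$ be the countable family of $\Gamma$-images of the affine hulls of the proper faces. Call $q\in\mathbb R^d$ *generic* if both of the following hold:

- $q$ lies in no proper affine subspace spanned by one or two members of $\mathcal E$;
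- every point of $\Gamma q\cap G$ is a Lebesgue point of $\varphi$.

Generic points form a $\Gamma$-invariant set of full measure. Fix such a point $q$.

Reflection times in a polytope do not accumulate [13, Lemma 2.3]. If the billiard orbit from $x$ with velocity $q-x$ avoids $\Sigma$ during $(0,1]$, it ends at $Rq\in G$ for some $R\in\Gamma$. In this case set $g(x,q)=\varphi(Rq)$. This function of $x\in G$ is locally constant where it is defined. It is defined outside the subspaces $\operatorname{aff}(E\cup\{q\})$ with $E\in\mathcal E$ and $\dim E\le d-2$.

By genericity, distinct $E$ of dimension $d-2$ give distinct hyperplanes. Almost every segment in $G$ is transversal to these hyperplanes. Almost every segment also avoids their pairwise intersections and the subspaces arising from $\dim E<d-2$.

Let $x_*$ be a point of such a segment at which $g(\cdot,q)$ is undefined. Then $[x_*,q]$ meets exactly one member of $\mathcal E$ of dimension at most $d-2$, and does so in one point. Hence the orbit hits the relative interior of a ridge at a time $\tau<1$, in a state $(y,v)$. This pair is admissible, since $q$ lies on no image of a facet hyperplane. Neither continuation $v^\pm$ meets $\Sigma$ again. On the two sides of $x_*$, the function $g(\cdot,q)$ therefore takes the constant values $g(y,q^\pm)$, where $q^\pm=y+(1-\tau)v^\pm\in\Gamma q$.

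We claim that

$$u_t\Big(y,\frac{q^\pm-y}{1-e^{-t}}\Big)\to g(y,q^\pm)\qquad\text{as }t\to0.$$

Indeed, the mean of the free path traces the segment $[y,q^\pm]$, and the velocity noise tends to zero. By (C) there is no extra collision at the start. With probability tending to one, the path thus has the same sequence of reflections as the segment. Then $X_t=R(q^\pm+N_t^x)$ for a fixed $R\in\Gamma$, and $Rq^\pm$ is a Lebesgue point. This proves the claim.

The two velocities in the claim are $(\kappa v)^\pm$ with $\kappa=(1-\tau)/(1-e^{-t})$. As there is no jump at the times $t_j$, we get $g(y,q^+)=g(y,q^-)$. So $g(\cdot,q)$ is constant along almost every segment, and $g(x,q)=g(q)$ does not depend on $x$.

The function $g$ is bounded and measurable. It equals $\varphi$ a.e. on $G$, because no reflection occurs when $q\in G$. Let $R$ be the reflection in a facet. One of $q$ and $Rq$, say $q$, lies beyond its hyperplane. Choose $x$ such that $g(x,q)$ is defined and the first reflection is in that facet. If $x'$ lies on the orbit just after this reflection, then $g(q)=g(x,q)=g(x',Rq)=g(Rq)$. Hence $\varphi$ is unfoldable. ∎

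**Proof of Proposition 3.3.** If all dihedral angles have the form $\pi/j$, then $\bar G$ is a fundamental domain for $\Gamma$ [20, Theorem 6.4.3], so every density extends. At a ridge with angle $\alpha$, the group $\Gamma$ contains the reflections in the mirrors at polar angles $\alpha\mathbb Z+\pi\mathbb Z$. If $\pi/\alpha\notin\mathbb N$, one of these mirrors cuts through $G$. A density that is not symmetric in it is not unfoldable.

The isometries that preserve $g$ a.e. form a closed group. If $\alpha\notin\pi\mathbb Q$, this group contains every rotation about the ridge. A polygon with one such angle has a second one, since its angles sum to a multiple of $\pi$. A regular simplex has dihedral angle $\arccos(1/d)$, which lies outside $\pi\mathbb Q$ for $d\ge3$ by Niven's theorem. At each vertex of the simplex, the generators $n_i\wedge n_j$ of the rotations about the ridges span $\mathfrak{so}(d)$.

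In both cases $g$ is invariant under all rotations about two distinct points. These rotations generate a transitive group, so $g$ is constant. ∎

### A.3 Proof of Proposition 4.1

Let $\varrho(y)$ be the radius of the largest ball in $\bar G$ that contains $y\in\partial G$. Schütt and Werner [21] proved that

$$\sigma(\varrho\ge\varepsilon r_0)\ge(1-\varepsilon)^{d-1}\sigma(\partial G)\qquad(0\le\varepsilon\le1).$$

Since $\sigma(\partial G)\le d|G|/r_0$, this gives $\sigma(\varrho<\varepsilon)\le C\varepsilon|G|$ for all $\varepsilon>0$.

If $y$ and $y+\xi$ are boundary points with normals $n$ and $n'$, and $\varrho=\varrho(y)$, then

$$-|\xi|^2/(2\varrho)\le\xi\cdot n\le0,\qquad|n'-n|\le2|\xi|/\varrho.\tag{A.3}$$

The first pair of inequalities says that $y+\xi$ lies between the ball and the supporting hyperplane. For the last one, $y-\varrho n+\varrho n'\in\bar G$ gives $\frac\varrho2|n'-n|^2\le\xi\cdot n'\le\xi\cdot(n'-n)$.

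*Step 1: exceptional states.* We may assume that $\lambda$ is large. Put $L=\ln\lambda$ and $h=L^{12}\lambda^{-2}$. For $z=(x,v)$, let $y_\pm=x\pm\tau_\pm v$ be the endpoints of the chord through $x$, and let $a_\pm=|v\cdot n(y_\pm)|$. Then $dx\,dv=a_\pm\,d\tau_\pm\,d\sigma(y_\pm)\,dv$. We discard the following states.

1. States with $|v|>L$ or $\min\tau_\pm<\lambda^{-4}$. Their $\mu$-measure is at most $C\lambda^{-4}$.
2. States where, for one choice of sign, $\tau_\pm\le h$ and either $a_\pm<L^4\sqrt h$ or $a_\pm\varrho(y_\pm)<L^4h$. Their $\mu$-measure is at most
$$Ch\int_0^\infty a\Big(I(a<L^4\sqrt h)+\frac{L^4h}{a}\Big)e^{-a^2/2}\,da\le CL^8h^2.$$
3. States with $\min\tau_\pm>h$ and $\operatorname{dist}(x,\partial G)\le h^{3/2}$. Here $|v\cdot n|\le\sqrt h$ for the normal at a nearest boundary point, so their $\mu$-measure is at most $Ch^2$.
4. States with $u_t(z)<M\lambda^{-4}$.

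Together these have $u_t\mu$-measure at most $CML^{32}\lambda^{-4}$. It suffices to prove, for every other state, that

$$|\nabla_v\ln u_t(z)|\le CL^5h^{-1/2}=C\lambda/L.\tag{A.4}$$

Suppose $\min\tau_\pm>h$. The distance to $\partial G$ is concave, so the positions in $Q_{\sqrt h/2}(z)$ lie in $G$. Lemma A.1(b) then gives (A.4).

*Step 2: passage through one collision.* Otherwise choose a sign with $s:=\tau_\pm\le h$, and drop the subscript from $y$ and $a$. With $n=n(y)$ and $\varrho=\varrho(y)$,

$$L^4\sqrt h\le a\le L,\qquad h/\varrho\le a/L^4 .$$

Let $v^*=v-2(v\cdot n)n$ in case $+$, and $v^*=v$ in case $-$. In both cases $v^*\cdot n=-a$.

Put $r=\sqrt s/2$ and start the process at any space-time point of $Q_r(z)$. Consider the event that $W$ oscillates by at most $L\sqrt s$ up to time $2s$, and by at most $L\sqrt h$ on $[2s,2s+h]$. It has probability at least $1-\lambda^{-7}$, and on it the effect of friction is smaller than these bounds. With $\eta=CL\sqrt s$, for times $\theta\le2s$ up to the first collision,

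$$|V_\theta-v|\le\eta,\qquad X_\theta=y+(\theta\mp s)v+\zeta,\qquad|\zeta|\le\eta s .$$

Suppose a point of this form lies on $\partial G$, and put $\vartheta=|\theta\mp s|\le3s$. By (A.3),

$$\vartheta a\le\eta s+(\vartheta^2L^2+\eta^2s^2)/\varrho,\qquad\text{hence}\qquad\vartheta\le4\eta s/a\le s/4 .$$

It follows that $Q_r(z)$ does not meet the boundary, and that in case $-$ no collision occurs before time $2s$.

In case $+$ a collision does occur, since otherwise $(X_{2s}-y)\cdot n\ge sa-\eta s>0$. It takes place at a time $\theta_1$ with $|\theta_1-s|\le4\eta s/a$, at a point within $5L\eta s/a$ of $y$. By (A.3), the normal there differs from $n$ by at most $10\eta/L^3$. The outgoing velocity is therefore within $2\eta$ of $v^*$.

In both cases there is no further collision before time $2s+h$. To see this, take $y'\in\bar G$ with $|y'-y|\le CLh$, and take $|\bar v-v^*|\le CL\sqrt h$. Then $\xi=y'-y+3h\bar v$ satisfies $\xi\cdot n\le-2ha$ and $|\xi|^2/(2\varrho)\le Cha/L^2$. So $y+\xi$ is interior to the inscribed ball at $y$, and (C) applies.

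Consequently $Z_{2s}$ lies in the box

$$\mathcal B=\{(x',v'):|x'-y-(2s\mp s)v^*|\le C\eta s,\ |v'-v^*|\le C\eta\}.$$

For the position in case $+$, we used $|(\theta_1-s)(v-v^*)|\le8\eta s$.

*Step 3: conclusion.* Let $\epsilon=M\lambda^{-7}$ and $\tilde u=P_h(u_{t-2s-h}I_G)$. By Step 2, each value of $U(\theta,\cdot)=u_{t-\theta}$ on $Q_r(z)$ is within $C\epsilon$ of an average of $\tilde u$ over $\mathcal B$. By (A.2) with $\ell=7L$, the function $\ln(\tilde u+\epsilon)$ oscillates on $\mathcal B$ by at most $CL^2\sqrt{s/h}$.

If $s\le h/L^4$, this gives

$$\operatorname{osc}_{Q_r(z)}U\le CL^2\sqrt{s/h}\;u_t(z)+C\epsilon .$$

Since $s\ge\lambda^{-4}$ and $u_t(z)\ge M\lambda^{-4}$, Lemma A.1(a) yields (A.4). If $s>h/L^4$, Lemma A.1(b) on $Q_r(z)$ yields (A.4) directly. ∎

### A.4 Proof of Proposition 4.2

It suffices to treat $d=2$, because the coordinates decouple on a product with a cube.

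*Step 1: an amplifier.* Fix $m\ge1$ and $\beta>0$ with $(4m+1)\beta<1$. Inscribe a unit circle in a wedge with exterior angle $(4m+1)\beta$. On the short arc between the points of tangency, mark points

$$A_0,A_0',A_1,\dots,A_{m-1}',A_m$$

with spacing $2\beta$, leaving $\beta/2$ at each end. They are consecutive points of a billiard orbit in the disc. Let $\mathbf e_0$ be the direction in which this orbit leaves $A_m$.

Take $\omega$ small, $\kappa$ large, and then $K$ large. Intersect the wedge with two families of half-planes:

- the supporting half-planes of the discs $\mathcal D_j=\bar B(A_j,1/K)$ whose normals are within $\omega$ of the normal of the unit circle at $A_j$;
- the supporting half-planes of the ellipse through $A_j'$ with foci $A_j,A_{j+1}$, at points spaced $\kappa/K$ apart on an arc of length $\omega^2$ centred at $A_j'$.

Constants in this step may depend on $m,\beta,\omega,\kappa$, but not on $K$. Each half-plane is close to a supporting half-plane of the unit circle at a marked point. It therefore removes a bounded part of the wedge and spares a neighbourhood of the other marked points. The resulting convex set is the *amplifier*. Its boundary contains an arc of each $\partial\mathcal D_j$. Near each $A_j'$ it also contains at least $cK$ segments, called *mirrors*, which extend at least $\kappa/(3K)$ on both sides of their points of tangency.

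An *itinerary* is a choice of one mirror near each $A_j'$, so there are at least $cK^m$ itineraries. Let $R_j$ be the reflections in the chosen mirrors. Fix $q_0\in B(A_0,1/(2K))$ and a unit vector $\mathbf e$ with $|\mathbf e-\mathbf e_0|\le\omega^2$. Maximize

$$\sum_{j=0}^{m-1}|R_jq_{j+1}-q_j|-\mathbf e\cdot q_m\qquad\text{over } q_j\in\mathcal D_j,\ 1\le j\le m.$$

Let $\mathbf e_j^-$ be the direction of $q_j-R_{j-1}q_{j-1}$, and $\mathbf e_j^+$ that of $R_jq_{j+1}-q_j$, with $\mathbf e_m^+=\mathbf e$. The gradient in $q_j$ is $\mathbf e_j^--\mathbf e_j^+\ne0$. At a maximum, therefore,

$$q_j=A_j+\frac1K\,\frac{\mathbf e_j^--\mathbf e_j^+}{|\mathbf e_j^--\mathbf e_j^+|},\tag{A.5}$$

which is the law of reflection at $\partial\mathcal D_j$.

The directions $\mathbf e_j^\pm$ are within $O(\omega^2+1/K)$ of those of the inscribed orbit. So $q_j$ lies in the middle half of its arc. By the focal property of the ellipse, the segment $[A_j,R_jA_{j+1}]$ crosses the mirror at its point of tangency. Hence $[q_j,R_jq_{j+1}]$ crosses it within $O(1/K)$ of that point. The last two implied constants depend only on $\beta$, which fixes the choice of $\omega$ and $\kappa$.

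We have obtained a billiard orbit from $q_0$ with the given itinerary and exit direction $\mathbf e$. Its reflections are uniformly transversal, and they occur at least $c/K$ from the ends of the arcs and mirrors. These orbits have two further properties.

*Stability.* Give the orbit a speed in $[1,2]$, and perturb the velocity by at most $K^{-m-2}$ during each flight. A flight or a flat reflection multiplies the accumulated error by at most $C$. Each of the $m$ circular reflections multiplies it by at most $CK$. All errors thus remain $O(K^{-2})$. No additional collision occurs, by (C) and because the midpoints of the chords are at distance at least $c$ from the boundary. So the perturbed path has the same itinerary. In particular, orbits from $q_0$ with different itineraries have initial directions at least $K^{-m-2}$ apart.

*Sensitivity.* Take two exit directions $\mathbf e',\mathbf e''$ with the same $q_0$ and the same itinerary. Let $\Delta_j$ be the distance between the two points $q_j$. By (A.5),

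$$\Delta_j\le CK^{-1}(\Delta_{j-1}+\Delta_j+\Delta_{j+1})\qquad(1\le j<m).$$

Since $\Delta_0=0$, induction gives $\Delta_j\le CK^{-1}\Delta_{j+1}$. As $\Delta_m\le2/K$, the two initial directions differ by at most $CK^{-m}$.

For each $q_0$ we therefore have at least $cK^m$ intervals of initial directions whose endpoints exit along $\mathbf e'$ and $\mathbf e''$. Each direction belongs to at most $CK^2$ of these intervals.

*Step 2: the domain.* Put

$$\alpha_0=\tfrac1{10},\qquad\alpha_m=\frac{\alpha_{m-1}}{16m+5},\qquad\beta_m=4\alpha_m .$$

Let $\omega_m$ be the value of $\omega$ for $(m,\beta_m)$, and let $\delta_m=\min(\omega_m^2,\alpha_m)$. Choose points $O_m\to0$ with $O_{m+1}-O_m=l_m(\cos\alpha_m,-\sin\alpha_m)$, where $l_0=1/2$, $l_m>0$, and $\sum_{i\ge m}l_i\le\delta_m^4$ for $m\ge1$. Take the closed convex hull of these points and $\frac12(\cos\frac\pi3,\sin\frac\pi3)$. It has a floor that descends to the origin, followed by a wall at angle $\pi/3$.

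For $m\ge1$, the exterior angle at $O_m$ is $(4m+1)\beta_m$. Replace this corner by the corresponding amplifier with $K=K_m$, scaled by $s_m=K_m^{-2m-6}$. Each $K_m$ is chosen large enough that the modifications are disjoint and the requirements of Step 4 hold. This defines a convex set $G$ inside the unit disc.

The direction $\mathbf e_0$ of the $m$th amplifier has angle $-\alpha_m+\beta_m/2=\alpha_m$. Let $\mathbf e'$ and $\mathbf e''$ have angles $\alpha_m$ and $\alpha_m+\delta_m$. Take $\varphi(x)=2+x_1$, whose normalization does not affect the score. Then $1\le u_t\le3$.

*Step 3: $u_t$ distinguishes nearby directions.* Let $\mathcal V$ be the $1/10$-neighbourhood of the set of velocities with angle $2\pi/3$ and speed in $[1,2]$. Put

$$f_t(x,v)=u_t(x,v)-\varphi\big(x+(1-e^{-t})v\big),$$

and $f_t=0$ for $t<0$. This is the difference between the confined and the free expectation of $\varphi$. So $f_{t-s}$ is harmonic for $x\in G$ and all $s$.

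We claim that, for small $t$, the function $f_t$ is $t^2$-Lipschitz on $(G\cap B(0,c))\times\mathcal V$. Let $\tau$ be the first time at which $|N^v|=1/10$. It does not depend on the starting state $z$. Up to time $\tau\wedge t$ the velocity points strictly into the corner at the origin, so convexity gives $\operatorname{dist}(X_s,\partial G)\ge cs$. Hence

$$f_t(z)=\mathbb E\big[f_{t-\tau}(\Phi_\tau z+N_\tau);\ \tau<t\big].$$

Lemma A.1(a), with radius $c\sqrt\tau$, bounds the gradient of the integrand by $C\tau^{-3/2}$. By (A.1), $C\,\mathbb E[\tau^{-3/2};\tau<t]\le t^2$ for $t<t_0$, if $t_0\le1/10$ is small enough. This proves the claim.

*Step 4: divergence of the moments.* Fix $t<t_0$. Start the process in the scaled disc $B(A_0,1/(2K_m))$ of the $m$th amplifier. Give it a speed $\varsigma\in[1,2]$ and the direction of one endpoint of an interval from Step 1.

Crossing the amplifier takes time of order $s_m$. During the crossing, noise and friction change the velocity by order $\sqrt{s_m}=K_m^{-m-3}$. By stability, if $K_m$ is large, then with probability at least $1-\delta_m^2$ the process exits with velocity within $\delta_m^2$ of $\varsigma\mathbf e'$ or $\varsigma\mathbf e''$, according to the endpoint.

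With probability $1-o(\delta_m)$, noise and friction then change the velocity by at most $\delta_m^{3/2}$ up to time $2\delta_m^4$. The path rises, so it misses the floor, and it reflects once in the wall. At time $2\delta_m^4$ it is within $O(\delta_m^4)$ of the origin. Up to an error $o(\delta_m)$, its speed is $\varsigma$ and its angle is $2\pi/3-\alpha_m$ or $2\pi/3-\alpha_m-\delta_m$.

The first components of these two velocities differ by at least $0.8\,\varsigma\delta_m$. By the Markov property and Step 3, the values of $u_t$ at the two endpoints of the interval differ by at least $t\delta_m/2$, for all large $m$.

Sum over the intervals, each direction being counted at most $CK_m^2$ times. For every $x$ in the starting disc and every $\varsigma\in[1,2]$, the mean of $|\nabla_vu_t(x,\cdot)|$ over the circle $|v|=\varsigma$ is at least $c_mtK_m^{m-2}$. Here $c_m>0$ depends only on $m$. The disc has area of order $s_m^2K_m^{-2}=K_m^{-4m-14}$. After decreasing $c_m$, Jensen's inequality gives

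$$\int|\nabla_vu_t|^p\,d\mu\ge c_mK_m^{-4m-14}\big(c_mtK_m^{m-2}\big)^p .$$

We finally require $K_m\ge\max(2,1/c_m)$. The right-hand side is then at least $t^pK_m^{(m-3)p-4m-15}$, which tends to infinity with $m$ whenever $p>4$. Since $1\le u_t\le3$, it follows that $\mathbb E|S_t|^p=\infty$. ∎
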